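# Asymptotically Query-Optimal Group Testing for a Known Defective Rate: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group testing, the defectives among $n$ elements are to be found by asking whether chosen subsets contain a defective. Damaschke and Sheikh Muhammad showed that, for a known defective rate $r$ and large $n$, four stages of parallel queries suffice to find them with an expected number of $(1+o(1))\log_2(1/r)$ queries per defective, where $o(1)$ refers to $r\to0$. This matches the entropy lower bound. We give a short, self-contained proof. The searcher guesses the defective set, reads off from the answers an upper bound on the number of missed defectives, and repairs the guess at a cost linear in this bound. The proof covers a known number of defectives as well as independent defectives with a known probability, and the output is always correct. With a different guess, computed by exhaustive search, three stages are enough.

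**Keywords:** group testing, randomized algorithm, parallel queries, entropy lower bound

## 1 Introduction

A searcher is given $n$ elements, of which an unknown subset $D$ is *defective*. A *query* names a set of elements, called a *pool*, and reveals whether the pool meets $D$ (it is *positive*) or not (it is *negative*). The task is to determine $D$ with few queries. The problem goes back to blood screening [7]; see [3] for a survey. As tests take time, one also wants few *stages*, where all pools of a stage are fixed before any of them is answered.

We consider two models. In the *combinatorial model*, $D$ is an arbitrary set of known size $d$, and the defective rate is $r=d/n$. In the *statistical model*, each element is defective independently with a known probability $r$. Our strategies are randomized but never err. We bound their expected query numbers, and "per defective" means divided by $rn$. Logarithms have base 2.

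In both models, the entropy lower bound demands at least $\log(1/r)$ queries per defective. The main result of Damaschke and Sheikh Muhammad [6, Theorem 6] is that four stages and $(1+o(1))\log(1/r)$ queries per defective suffice, where $n$ is large and $o(1)$ vanishes for $r\to0$. They split the elements into cells and use a Sperner-type design to recognize the cells with several defectives. A Poisson approximation gives the frequencies of three types of cells. From these they compute the defective rate in the union of the crowded cells, which is then searched by a two-stage subroutine.

*The point of this note is that the searcher need not know where defectives were missed. A bound on their number is enough, and the answers provide one for free.* If $d$ defectives make $p$ cells positive, then at most $2(d-p)$ of them share their cell with another. The cost of finding them is linear in this number, so we only need its expectation, which is bounded by counting pairs. The Sperner design, the Poisson approximation and the conditional defective rate all drop out. We also obtain an explicit bound for every known $d$ with $1\le d\le n/4$.

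Section 2 is the complete proof. Section 3 is not needed for it. There we apply the same idea to get three stages in both models, which answers a question left open in [6]. We know of no earlier answer for strategies that never err. The four-stage strategy runs in polynomial time, whereas the three-stage strategy uses exhaustive search.

The building blocks are known. Querying cells and then searching the positive ones is taken from [6]; see also [4]. The plan of first guessing most defectives and then repairing the guess is due to Scarlett [9]. He reached the entropy bound in two stages for $d=\Theta(n^\theta)$, $0<\theta<1$, allowing an error probability that tends to zero. An efficient version is given in [5]. Besides [6], the closest work to Section 2 is Scarlett's strategy for noisy tests [10], which also leaves collisions in cells to a later repair step and also allows errors. In [9, 10] the repair is sized in advance, and the guess is good enough with high probability. What we add is to size the repair by a bound that is computed from the answers and is certain to hold when the number of defectives is in the assumed range.

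## 2 Four Stages with a Certified Guess

Our strategies take an integer parameter $d$ with $1\le d\le n/4$, meant to be equal to or slightly larger than $|D|$. Throughout we write
$$L=\lceil\log(n/d)\rceil,$$
so that $2\le L\le n/d\le 2^L$.

The repair step is the standard sieve by random pools, followed by individual tests (see, e.g., [1, 8]). We prove the version we need.

**Lemma 1.** *Given a set $G$ of at most $d$ elements and an integer $h\ge0$, we can identify $D$ in two stages with at most $2hL+n+1$ queries. If $|D|\le d$ and $|D\setminus G|\le h$, then the expected number of queries is at most $2hL+3d+1$.*

*Proof.* Put each element outside $G$ into one of $2h$ pools, uniformly and independently. Do this $L$ times independently, and query all $2hL$ pools in one stage. (If $h=0$, query instead the single pool of all elements outside $G$.) In the second stage, query individually every element that is in no negative pool. This always determines $D$.

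Let $|D|\le d$ and $|D\setminus G|\le h$, and consider an element outside $G\cup D$. If $h=0$, it is in a negative pool. Otherwise it joins a defective with probability at most $h/(2h)=1/2$ in each repetition, so it reaches the second stage with probability at most $2^{-L}\le d/n$. Hence the expected number of individual queries is at most $|G|+|D|+d\le3d$. □

It remains to find a guess $G$ together with a bound $h$ that is small on average.

**Theorem 1.** *For $1\le d\le n/4$ there is a four-stage strategy that always identifies $D$ and never uses more than $7n$ queries. For every $D$ with $|D|\le d$, its expected number of queries is at most*
$$d\,(L+3\sqrt L+5)+4(d-|D|)L .$$

*Proof.* Shuffle the elements and cut them into $c=\lceil d\sqrt L\rceil\le n$ *cells* whose sizes differ by at most one. A cell has at most $\lceil n/c\rceil\le 2^L$ elements, so we can give them distinct $L$-bit labels. Two given elements share a cell with probability at most $(\lceil n/c\rceil-1)/(n-1)\le1/c$.

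In stage 1 we query the cells. Let $p$ of them be positive. (If $p>d$, which requires $|D|>d$, we just query all elements individually.) In stage 2 we query $L$ pools in every positive cell, the $j$th pool consisting of the elements whose $j$th bit is 1. If the answers spell the label of an element of the cell, we put this element into $G$. In stages 3 and 4 we apply Lemma 1 with
$$h=2(d-p).$$
This identifies $D$ with at most $c+pL+4(d-p)L+n+1\le7n$ queries.

Now let $|D|\le d$. A defective that is alone in its cell gets into $G$. Hence a cell with $i\ge1$ defectives contributes at most $2(i-1)$ elements to $D\setminus G$. The numbers $i-1$ of the positive cells sum to $|D|-p$, and therefore $|D\setminus G|\le h$.

Since $i-1\le\binom i2$, the difference $|D|-p$ is at most the number of pairs of defectives that share a cell. Thus
$$E[h]\le 2(d-|D|)+\frac2c\binom d2\le 2(d-|D|)+\frac d{\sqrt L}.$$
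By Lemma 1, the expected number of queries is at most $c+dL+2L\,E[h]+3d+1$. Inserting the bound on $E[h]$ and $c\le d\sqrt L+1$ gives the assertion. □

**Remarks:**

(1) The last term in Theorem 1 is the price of overestimating $|D|$. It is of lower order whenever $|D|=(1-o(1))d$, so the number of defectives need only be known up to a factor $1+o(1)$. For a loose upper bound $d$ we do not claim the leading constant 1.

(2) All steps take polynomial time, and every defective is confirmed by an individual test.

The theorem of Damaschke and Sheikh Muhammad now follows, because the number of defectives in the statistical model is concentrated.

**Theorem 2.** *Let the defective rate $r$, $0<r<1/4$, be known, and put $\lambda=\lceil\log(1/r)\rceil$. All defectives can be identified with certainty in four stages, using an expected number of at most*

*(a) $rn(\lambda+3\sqrt\lambda+5)$ queries in the combinatorial model;*

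*(b) $rn(\lambda+3\sqrt\lambda+5)+o(n)$ queries in the statistical model, for fixed $r$ and $n\to\infty$.*

*In particular, for large $n$ we need $(1+o(1))\log(1/r)$ queries per defective, where $o(1)$ vanishes for $r\to0$.*

*Proof.* Part (a) is Theorem 1 with $d=|D|$. For (b), let $w=\lceil n^{2/3}\rceil$ and apply Theorem 1 with $d=\lceil rn\rceil+w$. Then $d=rn+o(n)$ and $L\le\lambda$, and $d\le n/4$ for large $n$. As $|D|$ has mean $rn$ and variance at most $n$, Chebyshev's inequality shows that
$$d-3w\le|D|\le d$$
fails with probability at most $n/w^2\le n^{-1/3}$. For sets $D$ in this range, Theorem 1 gives the claimed bound. The other sets contribute at most $7n\cdot n^{-1/3}=o(n)$ to the expectation. □

## 3 Three versus Four Stages

The guess above took two stages. If computation time is of no concern, one stage will do. It is known that nonadaptive random pools find most defectives at the entropy bound [11]. In order to apply Lemma 1 we also need a bound $h$, and the searcher can get it by comparing the guess with all sets that fit the answers. We estimate $h$ directly, using the familiar union bound over sets with a given overlap (as in [2]).

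**Theorem 3.** *For integers $1\le d\le n/4$ and $k\ge0$ there is a three-stage strategy that always identifies $D$. For every $D$ with $d-k\le|D|\le d$, its expected number of queries is at most*
$$d\,(L+3\log L+16)+kL(\log(n+1)+4).$$

*Proof.* In stage 1 we query
$$t=\lceil d(L+3\log L+3)+kL\log(n+1)\rceil$$
random pools. Each element is left out of each pool independently with probability $q=2^{-1/d}$. Call a set $T$ a *candidate* if $d-k\le|T|\le d$ and $T$, as the defective set, would have produced the observed answers. Let $G$ be any candidate, and let $h$ be the maximum of $|T\setminus G|$ over all candidates $T$. (If there is no candidate, take $G=\emptyset$ and $h=0$.) Note that $h\le d$. In stages 2 and 3 we apply Lemma 1.

Now let $d-k\le|D|\le d$. Then $D$ is a candidate, so $|D\setminus G|\le h$. It remains to bound $E[h]$.

Fix a set $T$ with $d-k\le|T|\le d$, and call $\ell=\min(|T\setminus D|,|D\setminus T|)$ its *distance*. The larger of these two differences has at most $\ell+k$ elements. A pool misses $D$ and meets $T$ with probability
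$$q^{|D|}\,(1-q^{|T\setminus D|})\ge(1-q^\ell)/2,$$
and the same bound holds with $D$ and $T$ exchanged. So the two sets give the same answer with probability at most $q^\ell$, and $T$ is a candidate with probability at most $2^{-t\ell/d}$.

A set of distance $\ell$ arises from $D$ by removing $\ell$ elements, adding $\ell$ elements, and changing the membership of at most $k$ more. For $\ell\ge d/L$, the inequality $\binom a\ell\le(ea/\ell)^\ell$ bounds the number of such sets by
$$\binom d\ell\binom n\ell(n+1)^k\le\Big(eL\cdot eL2^L\cdot(n+1)^{kL/d}\Big)^\ell\le\Big(\frac{2^{t/d}}L\Big)^\ell,$$
where the last step uses $e^2<8$ and the choice of $t$. Hence a candidate of distance at least $d/L$ exists with probability at most $\sum_{\ell\ge1}L^{-\ell}\le2/L$. If there is none, every candidate $T$ satisfies
$$|T\setminus G|\le|T\setminus D|+|D\setminus G|\le2(d/L+k).$$
Since $h\le d$ in any case, we get $E[h]\le4d/L+2k$. By Lemma 1, the expected number of queries is at most $t+8d+4kL+3d+1$, which is within the asserted bound. □

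**Theorem 4.** *Theorem 2 holds with three stages instead of four, and with $\lambda+3\log\lambda+16$ instead of $\lambda+3\sqrt\lambda+5$.*

*Proof.* For (a), apply Theorem 3 with $d=|D|$ and $k=0$. For (b), take $d$ and $w$ from the proof of Theorem 2, and $k=3w$. Then $kL(\log(n+1)+4)=o(n)$. The strategy never uses more than $t+2dL+n+1=O(n)$ queries, so the sets $D$ of size outside $[d-k,d]$ again contribute $o(n)$ to the expectation. □

**Remarks:**

(1) In the statistical model, the number of stages cannot be reduced further. Mézard and Toninelli [8, Theorem 1] proved that the best two-stage strategies that never err use $(\log e+o(1))\log(1/r)$ expected queries per defective, when first $n\to\infty$ and then $r\to0$. Here $\log e\approx1.44$. Randomization does not help, as a randomized strategy is a mixture of deterministic ones.

(2) In Theorem 3 we compute $G$ and $h$ by enumerating the candidates. We leave open whether a three-stage strategy can achieve the bound of Theorem 3 in time polynomial in $n$, uniformly in $d$.
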